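# Ensembles of Euclidean TSP-Solvers Can Be Subexponential, but Only Barely Unless NP ⊆ coNP/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural remedy for the bias of a learned solver is to run many solvers and keep the best tour. Li and Zhang proved that polynomially many efficient solvers cannot jointly solve the traveling salesman problem (TSP) unless P = NP, and asserted that exponentially many are needed. We show how far their bound can be raised. For $n$ cities in the plane, we construct $2^{O(n/\log n)}$ polynomial-time solvers such that, on every instance, one of them is within a factor $1+2^{-n}$ of the optimum. For exact optimality, $2^{O(n/\sqrt{\log n})}$ solvers suffice. Conversely, unless NP ⊆ coNP/poly, there is no $\gamma>0$ for which $2^{n^{1-\gamma}}$ polynomial-size solvers guarantee a factor $1+n^{-\gamma}$ for all large $n$. This lower bound allows each solver its own parameters. It also persists when the nearest-neighbor density of the instances is confined to any fixed subinterval of $[0,1]$ of positive length.

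## 1 Introduction

The Euclidean TSP asks for a shortest closed route through $n$ given points. It is NP-hard, and it is a standard test for both algorithm design and machine learning.

In the plane it can be solved in time $2^{O(\sqrt n)}$ with real arithmetic [3]. It can be approximated within $1+\varepsilon$ in time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$ [10]. Learned solvers are fast but have no such guarantees. They are often improved by taking the best of many samples [11] or of many trained policies [8].

Li and Zhang [12] found that learned solvers rely too heavily on nearest-neighbor edges. They asked whether solvers with different biases can be combined into a universal one. Their Theorem 4 rules out polynomially many solvers unless P = NP, and their discussion states that the number must be at least exponential. However, their argument gives only a superpolynomial bound. Its approximate version, their Theorem 5, does not apply to the planar problem at a fixed accuracy, because an approximation scheme exists.

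In this paper we bound the number of solvers from both sides. Unconditionally it is $2^{o(n)}$, so no bound of the form $2^{\Omega(n)}$ is true. If NP ⊄ coNP/poly, then for each $\gamma>0$ it exceeds $2^{n^{1-\gamma}}$ infinitely often.

## 2 Overview

Our ensemble is one algorithm run with every possible short *hint*. The hint describes how an optimal tour passes between small pieces of the instance, and the algorithm fills in the pieces. For the lower bound we attach many small grid graphs to two parallel rows of cities. A nearly optimal tour decides the Hamiltonicity of almost all of these graphs. A small ensemble would then give short proofs of non-Hamiltonicity.

**Table 1.** The number of efficient solvers needed in the plane. Lower bounds hold for infinitely many $n$. Hypothesis H is stated in Section 5.

| Optimality gap | Number of solvers | Assumption | Source |
|---|---|---|---|
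| $1/\log n$ | $1$ | none | [10] |
| $0$ | superpolynomial | P ≠ NP | [12] |
| $2^{-n}$ | at most $2^{O(n/\log n)}$ | none | Corollary 2 |
| $0$ | at most $2^{O(n/\sqrt{\log n})}$ | none | Corollary 2 |
| $n^{-\gamma}$, any $\gamma\in(0,1)$ | more than $2^{n^{1-\gamma}}$ | NP ⊄ coNP/poly | Theorem 3(a) |
| $1/\log^a n$, some constant $a$ | more than $2^{n/\log^a n}$ | Hypothesis H | Theorem 3(b) |

All proofs are in the Appendix.

## 3 The size of an ensemble

### 3.1 From algorithmic coverage to ensembles

An instance is a list $P$ of $n$ distinct points of $\mathbb Z^d$. The *gap* of a tour $T$ is $\operatorname{len}(T)/\mathrm{OPT}(P)-1$, where lengths are Euclidean. We write $\log$ for $\log_2$.

**Definition 1 (Ensemble).** Solvers $A_1,\dots,A_N$ form an *$\varepsilon$-ensemble* for a class of instances if, on every instance in the class, at least one of them outputs a tour of gap at most $\varepsilon$.

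**Remark 1.** This is the algorithmic coverage of [12] without the restriction that $N$ be polynomial. The independence condition required there is met by deleting redundant solvers. In our upper bounds, all solvers are one deterministic program with different hints. In our lower bounds, they are arbitrary Boolean circuits of polynomial size. This includes separately trained polynomial-size networks with polynomially many bits of precision, whatever their training data or training time.

### 3.2 Instances of prescribed nearest-neighbor density

**Definition 2 (Nearest-neighbor density [12]).** Let $\mathcal N(x)$ be the set of other cities closest to $x$. Let $T(x)$ be the set of the two neighbors of $x$ on the tour $T$. The density of $T$ is
$$\rho(P,T)=\frac1n\sum_{x\in P}\frac{|\mathcal N(x)\cap T(x)|}{|\mathcal N(x)|}.$$

We write $\mathcal I_n(\rho_0,\gamma)$ for the class of planar $n$-city instances with coordinates in $[-n^3,n^3]$ in which every optimal tour has density within $\gamma$ of $\rho_0$.

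## 4 A subexponential ensemble

The first theorem trades the length of the hint against the running time.

**Theorem 1.** *Fix $d\ge2$. There is a deterministic algorithm that takes an $n$-city instance in $\mathbb Z^d$ of bit length $L$, integers $p\ge1$ and $2\le s<n^{1-1/d}$, and a hint of*
$$O\big(n/s^{1/(d-1)}\big)$$
*bits. It runs in time $2^{O(s)}(L+p)^{O(1)}$, and for some hint it outputs a tour of gap at most $2^{-p}$.*

*The gap can be made zero in the same time if sums of square roots can be compared at unit cost. On a Turing machine it can be made zero in time $2^{O(s^{d/(d-1)})}L^{O(1)}$.*

**Corollary 2.** *Fix $d\ge2$. The $n$-city instances in $\mathbb Z^d$ have*

1. *a $2^{-n}$-ensemble of $2^{O(n/(\log n)^{1/(d-1)})}$ polynomial-time solvers;*
2. *a $0$-ensemble of $2^{O(n/(\log n)^{1/d})}$ polynomial-time solvers.*

*Both statements hold on a Turing machine.*

**Algorithm 1: The solver with a given hint**

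1. Split the cities recursively by cubes, without looking at the hint.
2. Read from the hint where to stop splitting, and which edges join the resulting pieces.
3. For each piece met by $b$ of these edges, compute at most $2^b$ candidate ways of covering it by paths.
4. Read one candidate for each piece from the hint.
5. Output the union of the chosen edges if it is a tour, and an arbitrary tour otherwise.

**Remark 2.** In the plane, with $s=\lceil\log n\rceil$, the pieces have $O(\log^2n)$ cities and are joined by $O(n/\log n)$ edges. Naming the endpoints of these edges could already cost order $n$ bits. The proof encodes the edges, and the way they connect up, with $O(n/\log n)$ bits in total. It needs no assumption on how the cities are distributed.

## 5 Limitations of ensembles: Can far fewer solvers suffice?

There are two natural hopes. Far fewer solvers might suffice if a small gap is tolerated. They might also suffice on instances of high nearest-neighbor density, where learned solvers do best in the experiments of [12]. We give conditional negative answers to both.

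### 5.1 No small ensemble at any density

A nondeterministic circuit accepts an input if some setting of its auxiliary bits makes it output 1. The assumption NP ⊄ coNP/poly says that some language in coNP has no such circuits of polynomial size. It holds unless the polynomial hierarchy collapses. We also use a quantitative version.

**Hypothesis H.** For some $\delta>0$, some language in coNP needs nondeterministic circuits of size greater than $2^{\ell^\delta}$ for infinitely many input lengths $\ell$.

**Theorem 3.** *Fix $\rho_0\in[0,1]$, $\gamma\in(0,1)$ and $c\ge1$. Consider ensembles for $\mathcal I_n(\rho_0,\gamma)$ whose solvers are circuits of size at most $n^c$.*

*(a) If NP ⊄ coNP/poly, then for infinitely many $n$ every $n^{-\gamma}$-ensemble has more than $2^{n^{1-\gamma}}$ solvers.*

*(b) If Hypothesis H holds, there is a constant $a$, independent of $\rho_0,\gamma,c$, such that for infinitely many $n$ every $(\log n)^{-a}$-ensemble has more than $2^{n/\log^an}$ solvers.*

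**Remark 3.** Some assumption is necessary: if NP ⊆ P/poly, one polynomial-size circuit attains gap $2^{-n}$. Under Hypothesis H the number of solvers jumps. One solver attains gap $1/\log n$, while gap $1/\log^an$ requires $2^{n/\log^an}$ solvers infinitely often.

### 5.2 No solver passes a hard test set

**Corollary 4.** *Assume NP ⊄ coNP/poly, and fix $\rho_0,\gamma,c$ as in Theorem 3. For infinitely many $n$ there is a nonempty set $\mathcal H_n\subseteq\mathcal I_n(\rho_0,\gamma)$ such that every circuit of size at most $n^c$ attains gap at most $n^{-\gamma}$ on at most a fraction $2^{-n^{1-\gamma}}$ of $\mathcal H_n$.*

The set is fixed before the solver, so no data augmentation helps, including training on $\mathcal H_n$ itself. We prove that this set exists, and do not give an efficient way to sample it.

## 6 Related works

**Exact algorithms.** A planar point set has only $2^{O(n)}$ crossing-free tours [1], which is the natural baseline for an ensemble. We know of no earlier subexponential ensemble for the Euclidean TSP. The algorithm of de Berg, Bodlaender, Kisfaludi-Bak and Kolay [3] combines a packing property, a geometric separator and the rank-based method of [4]. Lemmas 5–7 adapt these three tools. We additionally need each crossing pattern to be decodable in polynomial time from a short name. Stopping the recursion at small pieces with small boundaries follows the idea of Frederickson's divisions of planar graphs [15].

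The algorithm of [3] is not itself an ensemble, because its subproblems share results. Theorem 3(a) shows, under its assumption, that it cannot be replaced by $2^{O(\sqrt n)}$ independent polynomial-time runs. Recent preprints report subexponential-time algorithms for the general TSP and the failure of the Exponential Time Hypothesis [16, 17]. We use neither those results nor that hypothesis.

**Polynomial-time algorithms with small success probability.** Such algorithms were studied by Paturi and Pudlák [13]. Drucker [5] proved direct product theorems by nondeterministic reductions and deduced near-exponential lower bounds for SAT solvers. Lemma 9 is a version of his theorem, and we include a proof of the form we need. Drucker, Nederlof and Santhanam [6] combined his theorem with compositions of instances, and considered upper and lower bounds for independent sets in planar graphs. Their work is the closest precedent for our pair of theorems; see also [14]. Our lower bound adds a Euclidean composition that tolerates suboptimal tours and controls the nearest-neighbor density.

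## 7 Conclusion

The superpolynomial bound of [12] can be raised to $2^{n^{1-\gamma}}$ for infinitely many $n$, at the price of assuming NP ⊄ coNP/poly in place of P ≠ NP. It cannot be raised to $2^{\Omega(n)}$. Under Hypothesis H, our upper and lower bounds differ only in the power of $\log n$ in the exponent, and we have not determined that power. The lower bounds concern worst-case instances. How many solvers are needed for exact optimality on uniform random instances remains open.

## A Appendix

### A.1 Proof of Theorem 1

Put $\alpha=1-1/d$ and $\eta=1/(2\cdot5^d)$. Constants in this subsection depend only on $d$. Cubes are axis-parallel.

**Lemma 5 (Packing).** *There is a constant $C_0\ge1$ such that, for every optimal tour, every $\lambda>0$ and every cube of side at most $4\lambda$, at most $C_0$ tour edges of length at least $\lambda$ have an endpoint in the cube.*

**Proof.** Orient the tour, and divide the unit sphere into $O(1)$ classes of diameter at most 1. Let $x\to x'$ and $y\to y'$ be distinct edges with $|xx'|\ge|yy'|\ge\lambda$, whose directions $u,v$ lie in one class. Since
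$$x'-y'=(x-y)+(|xx'|-|yy'|)u+|yy'|(u-v),$$
we have $|x'y'|\le|xy|+|xx'|$.

A 2-opt move cannot shorten the tour, so $|xx'|+|yy'|\le|xy|+|x'y'|$. For adjacent edges this holds with equality. Combining the two inequalities gives $|xy|\ge\lambda/2$. Hence the cube contains $O(1)$ tails from each class. Reversing the orientation bounds the number of heads. ∎

**Lemma 6 (Separator).** *Given $Q\subseteq P$ with $|Q|=k\ge2$, one can compute in polynomial time a partition $Q=Q_0\cup Q_1$ with $|Q_0|,|Q_1|\le(1-\eta)k$, and a partition of $Q_0\times Q_1$ into nonempty classes $E_1,E_2,\dots$, such that*

1. *every optimal tour of $P$ has at most $C_0$ edges in each class;*
2. *$\sum_j\log(1+|E_j|)=O(k^\alpha)$.*

**Proof.** If $k\le1/\eta$, split off one city and use singleton classes. Assume from now on that $k>1/\eta$.

*The split.* Among the closed $\ell_\infty$-balls centered in $Q$ that contain at least $\eta k$ points of $Q$, take one of least radius. The radius is positive. Normalize so that the center is 0 and the radius is 1.

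The cube $[-2,2]^d$ is covered by $5^d$ cubes of side $4/5$. Each of them that meets $Q$ lies in an $\ell_\infty$-ball of radius $4/5$ centered in $Q$, so it contains fewer than $\eta k$ points of $Q$. Therefore, for every $u\in[1,2]$, the set $Q_0=\{x\in Q:\|x\|_\infty\le u\}$ has between $\eta k$ and $k/2$ points. Put $Q_1=Q\setminus Q_0$.

Consider the candidates $u=1+i/(4k)$ for $0\le i<4k$. Call $u$ *clear* if $\big|\|x\|_\infty-u\big|\ge1/(8k)$ for all $x\in Q$. Each city spoils at most one candidate, so at least $3k$ candidates are clear. For clear $u$, all pairs in $Q_0\times Q_1$ have length at least $1/(4k)$.

*The classes.* The pairs of length at least 1 form one class. Every other pair has length in $[\lambda,2\lambda)$ for a unique power of two $\lambda$ with $1/(8k)<\lambda\le1/2$. Classify it by $\lambda$ and by the half-open cell of the grid $\lambda\mathbb Z^d$ that contains its endpoint in $Q_0$. Discard empty classes. Lemma 5 gives property 1.

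*The cost.* The class of long pairs contributes $O(\log k)$ to the sum in property 2. Now fix $\lambda$. Both ends of a pair at this scale lie in the shell
$$Z=\{x:\big|\|x\|_\infty-u\big|\le2\lambda\}.$$
The shell meets at most $q$ cells, for an integer $q=\Theta(\lambda^{1-d})$ independent of $u$.

For a cell $\Gamma$, let $n_\Gamma$ count the points of $Q\cap Z$ within distance $2\lambda$ of $\Gamma$. The class of $\Gamma$ has at most $n_\Gamma^2$ pairs, and $\sum_\Gamma n_\Gamma=O(|Q\cap Z|)$. By concavity, this scale contributes at most
$$2q\log\big(1+O(|Q\cap Z|)/q\big).$$

A given city lies in $Z$ for at most $16k\lambda+1\le24k\lambda$ candidates. So the mean of $|Q\cap Z|$ over clear $u$ is at most $8k\lambda$. By concavity again, the mean contribution of the scale is
$$O\big(\lambda^{1-d}\log(1+k\lambda^d)\big)=O\big(k^\alpha\,y^{1-d}\log(1+y^d)\big),\qquad y=\lambda k^{1/d}.$$
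The function $y^{1-d}\log(1+y^d)$ is $O(y)$ for $y\le1$ and $O(y^{-1/2})$ for $y\ge1$. Its sum over a geometric progression of ratio 2 is therefore bounded.

Hence some clear $u$ satisfies property 2. We find one by trying all clear candidates and minimizing $\prod_j(1+|E_j|)$. ∎

Apply Lemma 6 recursively, starting from $P$ and ending at singletons. This gives a binary tree whose nodes are sets of cities. Sizes decrease geometrically along every downward path. Each pair of cities is *separated* at exactly one node, where its two ends go to different children.

A set of pairs separated at $Q$ is *admissible* if it has at most $C_0$ pairs in each class. Such a set has $O(|Q|^\alpha)$ pairs. It is specified by giving, for each class, $C_0$ entries that are either a member of the class or a blank. It therefore has a name of $O(|Q|^\alpha)$ bits that can be decoded in polynomial time. At every node, the edges of an optimal tour separated there form an admissible set.

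Let $B$ be a set of pairs, each with exactly one end in a node $Q$. A *cover* of $(Q,B)$ is a set $X$ of pairs inside $Q$ such that

- $X$ is acyclic;
- every city of $Q$ has degree two in $X\cup B$;
- at $Q$ and each of its descendants, the pairs of $X$ separated there form an admissible set.

Each path of $X$, possibly a single city, is attached to two members of $B$. This defines a perfect matching $M(X)$ on the set $B$. We say that $X$ *fits* a perfect matching $M'$ on $B$ if the multigraph $M(X)\cup M'$ is a single cycle.

Fix edge weights $w$. A family of covers is *representative* if, whenever a cover $X$ fits a matching $M'$, some member of weight at most $w(X)$ also fits $M'$.

**Lemma 7 (Representative covers).** *A representative family of at most $2^{|B|}$ covers can be computed with $2^{O(|B|+|Q|^\alpha)}L^{O(1)}$ elementary operations and comparisons of weights of covers.*

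**Proof.** If $B$ is empty there are no covers. Otherwise fix $b_0\in B$.

*Pruning.* For a perfect matching $M$ on $B$, define a vector $v(M)$ over $\mathbb F_2$, indexed by the subsets of $B$ that contain $b_0$. An entry is 1 when the subset is a union of pairs of $M$. If $M\cup M'$ has $\kappa$ cycles, then $\langle v(M),v(M')\rangle=2^{\kappa-1}\bmod2$. So the inner product is 1 exactly when $\kappa=1$.

Given a family of covers, scan it in order of weight. Keep a cover when its vector is independent of those already kept. At most $2^{|B|}$ covers remain. The vector of a discarded cover is a sum of vectors of kept covers of no greater weight. If the discarded cover fits $M'$, then by linearity one of these does too. Thus pruning preserves being representative.

*Recursion.* For a singleton $Q$, the only possible cover is empty, and it is a cover exactly when $|B|=2$. Otherwise go through all admissible sets $Y$ between the children $Q_0,Q_1$. Let $B_i$ consist of $Y$ and the members of $B$ that meet $Q_i$. Recursively compute representative families $\mathcal R_i$ for $(Q_i,B_i)$. Collect all acyclic unions $X_0\cup Y\cup X_1$ with $X_i\in\mathcal R_i$, and prune the whole collection.

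*Correctness.* Suppose a cover $X=X_0\cup Y\cup X_1$ fits $M'$. For each pair in $M'$, replace the outer ends of its two edges by one new vertex. This gives a single cycle through $Q$ and the new vertices. The portions of the cycle outside $Q_0$ define a matching on $B_0$ that $X_0$ fits. We may therefore replace $X_0$ by a member of $\mathcal R_0$, keeping a single cycle and not increasing the weight. Then do the same for $X_1$. The resulting cycle passes through a new vertex, so its part inside $Q$ is acyclic. That part was collected, and it fits $M'$.

*Time.* A call at a node of size $k$ makes $2^{O(k^\alpha)}$ recursive calls. Since sizes decrease geometrically, there are $2^{O(|Q|^\alpha)}$ calls in total. For the same reason, every boundary set has at most $|B|+O(|Q|^\alpha)$ members. The bound follows. ∎

**Proof of Theorem 1.** Let $T$ be an optimal tour. Put
$$r=s^{1/\alpha}<n,\qquad h=n/r^{1/d}=n/s^{1/(d-1)}.$$

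*The pieces.* Call a node *large* if it has more than $r$ cities. The root is large. Summing a geometric series for each city gives
$$\sum_{Q\text{ large}}|Q|^\alpha=\sum_{x\in P}\ \sum_{Q\ni x,\ Q\text{ large}}|Q|^{-1/d}=O(h).$$
So the set $F_0$ of edges of $T$ separated at large nodes has size $O(h)$.

Call a node *busy* if it is not large and meets more than $s$ edges of $F_0$. Singletons are not busy, since $s\ge2$. The inclusion-minimal busy nodes are disjoint, so there are at most $2|F_0|/s$ of them. Every busy node contains a minimal one. The sum of $|Q|^\alpha$ over the busy nodes containing a given one is $O(r^\alpha)=O(s)$. Hence the set $\mathcal U$ of large or busy nodes satisfies
$$\sum_{Q\in\mathcal U}|Q|^\alpha=O(h).\tag{1}$$

The set $\mathcal U$ is closed under taking ancestors. The *pieces* are the maximal nodes outside $\mathcal U$. They partition $P$, there are at least two of them, and each has at most $r$ cities.

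Let $F$ be the set of edges of $T$ between different pieces. These are the edges separated at nodes of $\mathcal U$, so $|F|=O(h)$ by (1). For a piece $Q$, let $B_Q$ be the set of edges of $F$ that meet it. At most $s$ of them lie in $F_0$. The rest are separated at ancestors of size at most $r$, and there are $O(r^\alpha)$ of those edges. Thus $|B_Q|=O(s)$.

*The hint.* Its first part lists the nodes of $\mathcal U$ and the pieces in preorder. One bit tells whether a node is in $\mathcal U$. If so, it is followed by the name of the admissible set that $T$ uses there. By (1), this takes $O(h)$ bits.

The algorithm recovers the pieces and $F$ from this part. It then applies Lemma 7 to each $(Q,B_Q)$, using $2^{O(s)}L^{O(1)}$ operations and comparisons in total.

The edges of $T$ inside a piece form a cover, which fits the matching defined by the rest of the tour. Replace this cover by a representative that fits the same matching and weighs no more. The result is again a tour, and neither $F$ nor any other piece has changed. After treating all pieces in turn, we have a tour $T'$ with $w(T')\le w(T)$.

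The second part of the hint names the chosen representatives. It takes $\sum_Q|B_Q|=2|F|=O(h)$ bits. On this hint, padded to a fixed length, Algorithm 1 outputs $T'$.

*Precision.* Take $w(e)=2^{-p}\lceil2^p|e|\rceil$. All distances are at least 1, so $|e|\le w(e)\le(1+2^{-p})|e|$. Hence $T'$ has gap at most $2^{-p}$.

With exact comparisons we take $w(e)=|e|$, and $T'$ is optimal. Each comparison asks for the sign of a signed sum of at most $2r$ square roots of integers. This sum is an algebraic integer of degree at most $4^r$, and its conjugates have absolute value at most $2^{O(L)}$. If it is nonzero, its norm is a nonzero integer, so its absolute value is at least $2^{-O(4^rL)}$. A Turing machine can therefore find its sign in time $2^{O(r)}L^{O(1)}$. Since $r=s^{d/(d-1)}$, the last claim follows. ∎

### A.2 Proof of Corollary 2

Use one solver for each hint. For large $n$, take $s=\lceil\log n\rceil$ and $p=n$ in part 1. In part 2, use the exact version with $s=\lceil(\log n)^{1-1/d}\rceil$. Bounded $n$ is handled by exhaustive search. ∎

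### A.3 Proof of Theorem 3

We use two known facts.

**Fact A [9].** It is NP-complete to decide whether a finite set $V\subset\mathbb Z^2$ has a Hamiltonian cycle all of whose edges have length 1.

Let $\mathcal X_m$ be the family of $m$-point subsets of $\{1,\dots,m\}^2$, each encoded by $m^2$ bits. Put $f(V)=1$ if $V$ has such a cycle, and $f(V)=0$ otherwise. A connected grid graph on $m$ vertices can be translated into this box, so $f$ is NP-complete.

**Fact B [7].** Let $C(y,\sigma)$ be a circuit of size $S$, counting its inputs, and let $\theta>0$. There is a nondeterministic circuit of size $S^{O(1)}$ that accepts every $y$ with $\#\{\sigma:C(y,\sigma)=1\}\ge2\theta$ and rejects every $y$ for which this count is at most $\theta$.

This is the set lower bound protocol, with its error reduced below $2^{-|y|}$ and its coins then fixed. See [2, Chapter 8].

#### The instances

Given $m\ge3$ and $V_1,\dots,V_t\in\mathcal X_m$, put $W=4m^3t$ and $a_i=(4i-2)m^3$. The set $P$ consists of

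- the two rows $\{1,\dots,W\}\times\{0,1\}$;
- the cities $(a_i,2)$ and $(a_i+1,2)$ for each $i$;
- each $V_i$, translated so that the leftmost point of its lowest row is $(a_i,3)$.

It has
$$n=t(8m^3+m+2)\le9m^3t\tag{2}$$
cities.

Put $\xi=1/(8nm)$. Form $P'$ by moving $(x,0)$ to $(x,-\xi)$ if $x\le\rho_0W$, and to $(x,\xi)$ otherwise. After scaling by $1/\xi$, which changes neither gaps nor densities, $P'$ has integer coordinates in $[-n^3,n^3]$. We identify the tours of $P$ and $P'$. An edge is *unit* if its length in $P$ is 1.

For a tour $T$, put $g_i(T)=1$ if all its edges meeting $V_i$ are unit, and $g_i(T)=0$ otherwise.

**Lemma 8.** *If $T$ has gap at most $1/(20m^4)$ on $P'$, then*

1. *$g_i(T)=f(V_i)$ for all but at most $19t/m$ indices $i$;*
2. *$|\rho(P',T)-\rho_0|=O(1/m)$, with an absolute constant.*

**Proof.** *Lengths.* Consider the tour that goes right along row 1 and returns along row 0. At $a_i$ it makes a detour through $(a_i,2)$, then $V_i$ in any order, then $(a_i+1,2)$. Each detour has at most $m+1$ non-unit edges, of length at most $2m$. Hence $\mathrm{OPT}(P)\le n+3m^2t$.

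Passing from $P$ to $P'$ changes the length of any tour by at most $2n\xi=1/(4m)$. In particular $\mathrm{OPT}(P')\le10m^3t$. Measured in $P$, the tour $T$ therefore satisfies
$$\operatorname{len}(T)\le\mathrm{OPT}(P)+\frac{10m^3t}{20m^4}+\frac1{2m}\le\mathrm{OPT}(P)+\frac tm\le n+4m^2t.\tag{3}$$

For $1\le j<W$, let *line $j$* be the vertical line $x=j+\frac12$. Call it *clean* if no non-unit edge of $T$ crosses it. A non-unit edge $e$ has length at least $\sqrt2$, so it crosses at most $|e|\le4(|e|-1)$ lines. By (3), at most $16m^2t$ lines are not clean.

Call line $j$ *plain* if $|j-a_i|>m$ for all $i$. Only two unit pairs cross a plain line, one in each row. A tour crosses every line at least twice. So $T$ crosses a plain clean line by exactly these two edges.

*Part 1.* Suppose $g_i(T)=1$. The only unit pairs that can leave $V_i$ go down from $(a_i,3)$ and $(a_i+1,3)$. So $T$ traverses $V_i$ in a single unit path between these two points. They are adjacent, and hence $f(V_i)=1$.

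Suppose instead that $f(V_i)=1$. The point $(a_i,3)$ has no neighbor in $V_i$ below it or to its left. Every unit Hamiltonian cycle therefore joins it to $(a_i+1,3)$. Deleting that edge shows that the detour through $V_i$ can be made with unit edges only.

Associate with $i$ the two zones of lines
$$a_i-2m^3<j\le a_i-m^3\qquad\text{and}\qquad a_i+m^3\le j<a_i+2m^3.$$
All zones are disjoint, and each consists of $m^3$ plain lines. So all but at most $16t/m$ indices have a clean line in both zones.

Take such an index with $f(V_i)=1$ and $g_i(T)=0$, and choose a clean line in each of its zones. Exactly two edges cross the left line, so the cities to its left form a single path of $T$. The same holds for the cities to the right of the right line. Between the lines, replace $T$ by row 0 and by row 1 with its unit detour. The result is a tour with the same number of edges. All inserted edges are unit, and a non-unit edge has been removed. So the length falls by at least $\sqrt2-1>1/3$.

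These replacements take place in disjoint strips, so all of them can be made together. By (3), there are at most $3t/m$ of them. This proves part 1.

*Part 2.* Call column $x$ *regular* if $1<x<W$, lines $x-1$ and $x$ are plain and clean, and the bottom cities of columns $x-1,x,x+1$ were moved in the same direction. All but $O(m^2t)=O(n/m)$ cities lie in regular columns.

In a regular column, $T$ joins each of the two cities to its two horizontal neighbors. If $x\le\rho_0W$, the vertical distance in $P'$ is $1+\xi$. The horizontal neighbors are then exactly the nearest neighbors, and each city contributes 1 to the sum in Definition 2. Otherwise the vertical distance is $1-\xi$. The two cities are then each other's unique nearest neighbor, and each contributes 0. Part 2 follows. ∎

#### The direct product lemma

**Lemma 9 (after Drucker [5]).** *Let $\mathcal X\subseteq\{0,1\}^\ell$ and $f:\mathcal X\to\{0,1\}$. Let $D_1,\dots,D_J$ be circuits of size at most $S$, with $J\le2^{t/1000}$. Suppose that for every $(x_1,\dots,x_t)\in\mathcal X^t$, some $D_j$ outputs $(f(x_1),\dots,f(x_t))$. Then there is a nondeterministic circuit of size $(S+\ell+t)^{O(1)}$ that accepts $y\in\mathcal X$ exactly when $f(y)=0$.*

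**Proof.** We first fix a distribution $\mu$ on $\mathcal X$ and find a circuit that is correct with probability at least $0.7$ under $\mu$.

*Tests.* Put $K=10^4t^2$. Draw a table $(x_{i,k})$, for $i\in[t]$ and $k\in[K]$, of independent samples from $\mu$. A *test* is a tuple $(j,I,i,\theta)$ with $j\in[J]$, $I\subseteq[t]$, $i\in[t]\setminus I$ and $\theta\in[K^t]$.

Given a test, an input $y$ and $\sigma\in[K]^{[t]\setminus\{i\}}$, run $D_j$ with $y$ in position $i$ and $x_{i',\sigma_{i'}}$ in every other position $i'$. Let $z(y)$ count those $\sigma$ for which the output is correct at all positions in $I$ and equals 0 at position $i$. The test *decides* $y\in\mathcal X$ if
$$f(y)=0\ \text{ and }\ z(y)\ge\frac{\theta}{2K},\qquad\text{or}\qquad f(y)=1\ \text{ and }\ z(y)\le\frac{\theta}{4K}.$$
The table and its $f$-values can be built into a circuit. By Fact B, each test then gives a nondeterministic circuit of size $(S+\ell+t)^{O(1)}$ that is correct on all inputs the test decides.

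The set of decided inputs does not depend on row $i$ of the table. By Hoeffding's inequality, the fraction of row $i$ lying in this set exceeds its $\mu$-measure by more than $0.1$ with probability at most $e^{-K/50}$. There are at most $(8K)^t<e^{K/50}$ tests. We may thus fix a table for which this happens for no test. It remains to find a test that decides at least a fraction $0.8$ of its own row.

*A good test.* Each $\sigma\in[K]^t$ selects one entry from every row. Some $D_j$ is entirely correct on at least $K^t/J$ of these selections. Fix this $j$. For $I\subseteq[t]$, let $G_I$ be the set of $\sigma$ on which $D_j$ is correct at all positions in $I$. Then $|G_I|\ge K^t/J$.

For $i\notin I$, define the nonnegative quantities
$$\Delta(I,i)=\ln\frac{|G_I|}{|G_{I\cup\{i\}}|},\qquad \Lambda(I,i)=\ln K-H(\sigma_i),$$
where $\sigma$ is uniform on $G_I$ and $H$ is entropy in nats.

Order $[t]$ uniformly at random, and choose $b$ uniformly from $\{0,\dots,\lceil t/2\rceil-1\}$. Let $I$ be the first $b$ positions and $i$ the next one. For each ordering, the sum of $\Delta$ over $b$ telescopes and is at most $\ln J$. So $\mathbb E\Delta\le2(\ln J)/t$.

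For fixed $I$, subadditivity of entropy gives
$$\sum_{i\notin I}\Lambda(I,i)\le t\ln K-\ln|G_I|\le\ln J.$$
Given $I$, the position $i$ is uniform on at least $t/2$ values. So $\mathbb E\Lambda\le2(\ln J)/t$ as well. Hence some pair $(I,i)$ has $\Delta+\Lambda\le4(\ln J)/t<0.003$.

Fix this pair, and take $\theta=|G_I|$. For $\sigma$ uniform on $G_I$, put
$$p_k=\Pr[\sigma_i=k],\qquad e_k=\Pr[\sigma_i=k\text{ and output }i\text{ is wrong}].$$
Pinsker's inequality gives $\sum_k(1/K-p_k)_+\le\sqrt{\Lambda/2}<0.04$. So at most $0.16K$ values of $k$ have $p_k<3/(4K)$. Also $\sum_ke_k=1-e^{-\Delta}<0.003$. So at most $0.012K$ values have $e_k>1/(4K)$.

More than $0.8K$ values of $k$ remain, and the test decides $x_{i,k}$ for each of them:

- if $f(x_{i,k})=0$, then $z(x_{i,k})=(p_k-e_k)\theta\ge\theta/(2K)$;
- if $f(x_{i,k})=1$, then $z(x_{i,k})=e_k\theta\le\theta/(4K)$.

*All inputs.* The size bound does not depend on $\mu$. By the minimax theorem, some distribution on nondeterministic circuits of this size is correct with probability at least $0.7$ on each $y\in\mathcal X$. The majority of $10\ell+1$ independent draws errs on a given $y$ with probability at most $e^{-0.8\ell}<2^{-\ell}$. Some choice of draws is therefore correct on all of $\mathcal X$. Majority is monotone, so giving each draw its own auxiliary bits yields the required nondeterministic circuit. ∎

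#### Completing the proof

Let $m$ be sufficiently large in terms of $\gamma$, let $t\ge1$, and define $n$ by (2). We claim:

> $(*)$ If $\mathcal I_n(\rho_0,\gamma)$ has an $m^{-5}$-ensemble of at most $2^{n/m^5}$ circuits of size at most $n^c$, then the inputs $V\in\mathcal X_m$ with $f(V)=0$ are recognized by a nondeterministic circuit of size $n^{O(c)}$.

By part 2 of Lemma 8, every scaled instance $P'$ lies in $\mathcal I_n(\rho_0,\gamma)$. For each solver and each set $E\subseteq[t]$ with $|E|\le19t/m$, form the following circuit. It builds $P'$ from $(V_1,\dots,V_t)$, runs the solver, computes the bits $g_i$, and flips those with $i\in E$. It outputs zeros if the solver does not return a tour.

Since $m^{-5}\le1/(20m^4)$, part 1 of Lemma 8 shows that on every tuple one of these circuits outputs $(f(V_1),\dots,f(V_t))$. With $H_2$ the binary entropy function, the logarithm of the number of circuits is at most
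$$\frac{9t}{m^2}+H_2\!\left(\frac{19}{m}\right)t\le\frac t{1000}.$$
Lemma 9 now gives $(*)$.

**(a)** Suppose the conclusion fails, so that the stated small ensembles exist for all large $n$. Take $t=m^{\lceil5/\gamma\rceil}$. Then $n^\gamma\ge m^5$, so $(*)$ applies for all large $m$. Since $n=m^{O(1)}$, the resulting circuits have size polynomial in $m$. By Fact A, coNP ⊆ NP/poly, which is equivalent to NP ⊆ coNP/poly.

**(b)** Reductions to $f$ increase input lengths only polynomially. So Hypothesis H and Fact A give $\delta'>0$ such that, for infinitely many $m$, recognizing $f=0$ on $\mathcal X_m$ needs nondeterministic circuits of size greater than $2^{m^{\delta'}}$.

Put $a=10/\delta'$, and suppose the conclusion fails. Take $t=2^{\lceil m^{\delta'/2}\rceil}$. Then $\log^an\ge m^5$, so $(*)$ applies for all large $m$. It gives circuits of size $n^{O(c)}=2^{O(m^{\delta'/2})}$, a contradiction. ∎

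### A.4 Proof of Corollary 4

Suppose the conclusion fails. Then, for all large $n$, every nonempty subset of $\mathcal I_n(\rho_0,\gamma)$ has a circuit of size at most $n^c$ that attains gap at most $n^{-\gamma}$ on more than a fraction $2^{-n^{1-\gamma}}$ of it.

Repeatedly choose such a circuit for the instances not yet covered. There are $2^{O(n\log n)}$ instances, so the process ends after
$$O(n\log n)\,2^{n^{1-\gamma}}\le2^{n^{1-\gamma/2}}$$
steps. The chosen circuits form an $n^{-\gamma/2}$-ensemble for the smaller class $\mathcal I_n(\rho_0,\gamma/2)$. This contradicts Theorem 3(a) with $\gamma/2$ in place of $\gamma$. ∎
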